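# Gaussian Rigidity: Attention Transport on an Interpolated Field Realizes Only Convolutions among Local Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

InfluenceField lifts patch features to a field by Gaussian interpolation and moves that field with a nonnegative, state-dependent attention matrix. Its identifiability theory starts from a zero-loss solution. We ask for which dynamics this transport step has one. On the lattice, in every dimension and at every bandwidth, a finite-range transition is realizable if and only if it is convolution with one fixed nonnegative stencil of mass at most one. The attention may be an arbitrary function of the state, and the transition is not assumed to be linear, homogeneous, or continuous.

On finite grids the conclusion is stable, with optimal linear dependence on the loss and a sharp decay exponent away from the boundary. In the linear specialization, the best mean-square loss is comparable to the Dirichlet energy of the true stencil, up to a boundary term. For the periodic version of the published architecture without its refinement branch, at most $2^9$ of the $2^{1764}$ nearest-neighbor causal graphs can satisfy the hypotheses of its identification theorem, whatever encoder is learned.

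## 1 Introduction

A world model should be able to express that different places obey different rules. A wall stops a ball, and a gap stops a row of dominoes. Attention appears well suited to this, since its weights can change with both position and content.

InfluenceField, introduced by Yang, Wang, and Huang [1], applies attention after Gaussian interpolation. The interpolation matrix is invertible, so this step looks like a harmless change of coordinates. However, attention weights are nonnegative, and nonnegativity depends on the coordinates.

Consider one dimension with kernel $\gamma^{t^2}$, where $\gamma=e^{-1/(2\sigma^2)}$. Place the values $1,-2\gamma,1$ at sites $-1,0,1$. The unnormalized field at $t$ is $\gamma^{t^2+1}(\gamma^t-\gamma^{-t})^2\ge0$. Now let the dynamics erase site $1$ and leave the other sites alone. The next field equals $-\gamma$ at the origin, which no nonnegative combination of the current field can produce. At $\sigma=1$, the error in the normalized field exceeds $12\%$ of the norm of the state.

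We show that an obstruction of this kind exists for every local rule except a convolution. Our contributions are:

- **Exact characterization.** Locality and realizability together force a transition to be linear and translation invariant (Theorem 1).
- **Finite grids and finite loss.** Nonlinearity and spatial variation are bounded linearly by the loss, apart from an exponentially decaying boundary layer (Theorem 2).
- **Loss floor.** For linear dynamics and frozen attention, we determine the optimal factual loss up to constants and a boundary term (Theorem 3).
- **Consequence for causal identification.** With more channels than locations, rigidity holds on any open product set of states of a large enough periodic grid. This covers the published dimensions (Theorem 4 and Corollary 1).

## 2 Related Work

**Identifiability of latent dynamics.** Paired interventions identify latent causal variables under nonlinear mixing [2], and logarithmically many environments can suffice [3]. The analysis in [1] shows that a zero-loss field model has the correct transition graph. These results concern the uniqueness of a solution. We study its existence within the architecture.

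**Expressivity of attention.** Multi-head attention can express convolutional layers [4], and transformers with feed-forward layers are universal approximators [5]. A single attention map is a Markov kernel [6], whose outputs are confined to the convex hull of its values [7]. That restriction alone permits many nonlinear and inhomogeneous local rules, including every state-dependent local average. We prove a converse to [4] for the transport step: after Gaussian interpolation, convolutions are the only local rules left.

**Comparison of experiments and intertwining.** For stochastic matrices, $GW=WA$ is an intertwining relation [8] and a comparison of experiments in Blackwell's sense [9]. Allowing $G$ to depend on the state gives a form of matrix majorization [10]. Boll's theorem (see [11]) shows by averaging that a comparison between two translation experiments can be carried out by a convolution. It assumes that both experiments are translation invariant, whereas we derive both invariance and linearity. We know of no earlier result of this kind.

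**Borrowed techniques.** Sequences annihilated by the discrete Gaussian underlie the indeterminacy of the lognormal moment problem [12]. Our differencing step comes from the Darmois–Skitovich theorem [13], and the stability proofs use the compactness scheme familiar from Korn's inequality. The periodic result uses translation averaging and a finite instance of the independence of time-frequency shifts of a Gaussian [14]. The new ingredient is Lemma 2, which embeds such null sequences in finite states with nonnegative fields.

## 3 Model

### 3.1 Field Construction

Let $\Lambda$ be a finite box in $\mathbb Z^d$ or the whole lattice, and measure $\sigma>0$ in grid units. Put

$$
\gamma=e^{-1/(2\sigma^2)},\qquad W_{ij}=\gamma^{\|i-j\|_2^2},\qquad W_\sigma=D^{-1}W,
$$

where $D$ is the diagonal matrix of row sums of $W$ on $\Lambda$. A *state* is a finitely supported $Z\in\mathbb R^{\Lambda\times C}$, and its field is $F=W_\sigma Z$. This is the construction of [1]. An invertible shared channel map cancels from the exact equations, so we omit it. Throughout, $|\cdot|$ denotes the maximum norm.

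### 3.2 Transport and Local Dynamics

A *transport matrix* is a nonnegative matrix with column sums at most one. Without its refinement branch ($\alpha=1$ in [1]), InfluenceField updates $F$ to $GF$, where $G=\hat G^{\top}$ is a transport matrix computed from $F$. We allow $G$ to be any function of the state.

Let $B=\{-r,\dots,r\}^d$. A transition $f$ has *range $r$* if

$$
f(Z)_j=f_j\big((Z_{j+b})_{b\in B}\big),\qquad f_j(0)=0,
$$

with $Z$ extended by zero outside $\Lambda$. The condition $f_j(0)=0$ is needed because transport preserves the zero field. The rules $f_j$ are otherwise arbitrary and may differ from site to site. We call $j+B$ the *window* of $j$.

For a scalar stencil $a\in\mathbb R^B$, write $a\cdot x=\sum_b a_bx_b$. The transition is the *convolution* with $a$ if $f_j(x)=a\cdot x$ for all $j$.

We say that $f$ is *$\varepsilon$-realizable* if every state $Z$ admits a transport matrix $G(Z)$ with

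$$
\|G(Z)W_\sigma Z-W_\sigma f(Z)\|_F\le\varepsilon\|Z\|_F. \tag{1}
$$

It is *realizable* if this holds with $\varepsilon=0$.

## 4 Realizability of Field Dynamics

We begin with the exact nonlinear result, then pass to finite loss, linear dynamics, and the published dimensions. Complete proofs appear in Appendices A–F.

**Theorem 1 (Nonlinear rigidity).** *Let $\Lambda=\mathbb Z^d$, with any $d,C\ge1$, $r\ge0$, and $\sigma>0$. A transition of range $r$ is realizable if and only if it is the convolution with a stencil $a\ge0$ satisfying $\sum_ba_b\le1$.*

*Proof sketch.* The discrete Gaussian annihilates infinitely many alternating geometric sequences. Any finite piece of such a sequence can be completed to a finite state with a nonnegative field, and also to one with a nonpositive field. Transport preserves both signs, so $f$ must map null sequences to null sequences. This gives a linear relation among the rules $f_j$ at separated sites. Differencing the relation shows that each rule is a polynomial, and a growth bound makes it linear. Testing single geometric sequences then shows that the rules coincide. ∎

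**Finite grids and finite loss.** Let $\ell_j$ be the distance from $j$ to the complement of $\Lambda$, with $\ell_j=\infty$ on the whole lattice. For $\ell_j>r+1$, define

$$
\delta_j(\rho)=\frac1\rho\,\min_{a\in\mathbb R^B}\ \max_{|i-j|\le1}\ \sup_{|x|\le\rho}|f_i(x)-a\cdot x|,
\qquad \delta_j=\sup_{\rho>0}\delta_j(\rho).
$$

Thus $\delta_j$ is small when, at every amplitude, the rules at $j$ and its neighbors are close to one common stencil.

**Theorem 2 (Finite-loss rigidity).** *Fix $0<c<1/\sigma^2$. There is a constant $M=M(d,C,r,\sigma,c)$ such that, for every $\Lambda$, every $\varepsilon\in[0,1]$, and every $\varepsilon$-realizable transition of range $r$,*

$$
\delta_j\le M\big(\varepsilon+e^{-c\ell_j}\big)\qquad\text{whenever }\ell_j>r+1. \tag{2}
$$

The constant does not depend on the size of the grid. A single defective site deep in the interior therefore forces a relative error proportional to its defect.

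**Linear specialization.** Let $\Lambda=\{1,\dots,n\}^d$, $C=1$, and $f(Z)=AZ$. For frozen $G$ and states with identity second moment, the factual loss of [1] is

$$
\mathcal L_{\mathrm f}(G)=\|GW_\sigma-W_\sigma A\|_F^2 .
$$

Write $a(j)=(A_{j,j+b})_{b\in B}$ for the stencil at $j$. Its Dirichlet energy is $\mathcal E(A)=\sum_{i\sim j}\|a(i)-a(j)\|_2^2$, where the sum runs over the edges of the grid.

**Theorem 3 (Loss floor).** *There is $M=M(d,r,\sigma)$ such that, for every $A$ of range $r$ with entries in $[-1,1]$,*

$$
\inf_{G\ge0}\mathcal L_{\mathrm f}(G)\ge\frac{\mathcal E(A)}{M}-Mn^{d-1},
\qquad
\mathcal L_{\mathrm f}(A)\le M\big(\mathcal E(A)+n^{d-1}\big).
$$

The signed matrix $W_\sigma AW_\sigma^{-1}$ has zero loss, so the floor is caused entirely by nonnegativity. If $A$ is itself a transport matrix, the two bounds match. Optimizing the attention then improves on the naive choice $G=A$ by at most a constant factor and a boundary term.

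**What is realizable at the published dimensions.** The implementation in [1] has $K=14^2=196$ locations and $C=256$ channels. When $C>K$, a small open set of states already forces rigidity. We state this on the periodic grid $\mathbb Z_n^d$ with the periodized Gaussian, the idealization used for the bandwidth analysis in [1].

**Theorem 4 (Rigidity on an open set of states).** *There is $n_0(r,\sigma)$, with $n_0(1,1)\le14$, such that the following holds on $\mathbb Z_n^d$ whenever $n\ge n_0$ and $C>n^d$. Let $f$ be continuous on a nonempty open product set $\prod_j\mathcal Z_j$, with $f(Z)_j$ depending only on the window of $j$. Suppose every $Z$ in this set admits $G(Z)\ge0$ with $G(Z)W_\sigma Z=W_\sigma f(Z)$. Then $f$ is the convolution with one fixed nonnegative stencil.*

A learned encoder cannot avoid this conclusion. Theorem 1 of [1] states that, under its standing assumptions and its zero-loss and separation conditions (N1)–(N4), the encoder consists of within-location diffeomorphisms $\psi_j$. It also states that the learned coefficient transition has the same graph as the true transition $f^*$.

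**Corollary 1 (Graphs that admit zero loss).** *Take the periodic $14\times14$ model with $\sigma=1$, $C=256$, and $\alpha=1$, and assume the hypotheses of Theorem 1 of [1]. If every true edge $i\to j$ has $|i-j|\le1$, then*

$$
f_j^*(z)=\psi_j^{-1}\Big(\sum_{b\in B}a_b\,\psi_{j+b}(z_{j+b})\Big)
$$

*for a fixed $a\ge0$. In particular, the true graph is one of the $2^9$ translation-invariant graphs among the $2^{9\cdot196}$ candidates.*

Deleting a single edge from a translation-invariant graph therefore makes those hypotheses unsatisfiable.

**Proposition 1 (Sharpness).** *In Theorem 2:*

1. *The term $\varepsilon$ cannot be replaced by $o(\varepsilon)$.*
2. *No exponent $c>1/\sigma^2$ is possible, already for $d=1$.*
3. *For fixed $d$, $C$, and $\sigma$, the constant $M$ is at least a multiple of $e^{r^2/(2\sigma^2)}$.*

**Scope.** The results concern the transport step, which is the configuration used in the $\alpha=1$ controls of [1]. They contradict none of that paper's theorems or measurements. Rigidity can be avoided in three ways.

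- *Signed weights.* The refinement branch can supply them, and every linear transition is realized by a difference of two nonnegative matrices.
- *Dynamics as wide as the kernel.* On the lattice, $f(Z)=H(Z)W_\sigma Z$ is realized by $G=W_\sigma H(Z)$ for any transport matrix $H(Z)$. With a compactly supported kernel, this family contains nonlinear and inhomogeneous rules of finite range.
- *Restricted states.* On the lattice with $C=1$ and $Z\ge0$, any rule that preserves nonnegativity and does not increase mass is realized by a rank-one $G(Z)$.

## 5 Conclusion

Gaussian interpolation loses no information, but it changes what nonnegative attention can compute. Among local transitions it leaves only fixed convolutions, and departures from them are paid for linearly in the loss. A field model that is meant to fit spatially varying local mechanisms exactly therefore needs signed transport or a different interpolation kernel.

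**Limitations:** the constants in Theorems 2 and 3 come from compactness and are not explicit. By Proposition 1, the obstruction can be numerically small when $r\gg\sigma$. Theorems 1 and 2 use states of all signs and amplitudes, and Theorem 4 uses periodic boundaries. Sparse graphs with arbitrarily long edges are not classified, and we report no experiments.

# Technical Appendix

Appendix A records properties of the kernel, and Appendix B constructs the test states. Appendix C proves Theorems 1 and 2. Appendices D, E, and F treat the linear case, the periodic case, and sharpness.

## A Notation and Formal Setup

Put $s=2r+1$ and $w_t=\gamma^{t^2}$. On $\mathbb Z^d$, the operator $W$ is convolution with $w$ in each coordinate. The Jacobi triple product gives

$$
\theta(z):=\sum_{t\in\mathbb Z}\gamma^{t^2}z^t=\prod_{m\ge1}(1-\gamma^{2m})(1+\gamma^{2m-1}z)(1+\gamma^{2m-1}z^{-1}).
$$

The zeros of $\theta$ are therefore simple and equal to

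$$
\lambda_m=-\gamma^{-(2m+1)},\qquad m\in\mathbb Z.
$$

Consecutive zeros have ratio $e^{1/\sigma^2}$. On the unit circle, $\theta\ge\theta(-1)>0$. Hence $W\succeq\theta(-1)^dI$ on every set of sites. Since $1\le D_{ii}\le\theta(1)^d$, every state $Y$ satisfies

$$
\|W_\sigma Y\|_F\ge\big(\theta(-1)/\theta(1)\big)^d\,\|Y\|_F. \tag{3}
$$

A state $Z$ on $\mathbb Z^d$ is a *probe at $i$* if $WZ\ge0$ at every site and in every channel, and $WZ=0$ on $i+B$. Convolutions commute with $W$. So for every stencil $a$ and every probe $Z$ at $i$,

$$
\big(W(a*Z)\big)_i=0,\qquad\text{where }(a*Z)_j=\sum_ba_bZ_{j+b}. \tag{4}
$$

Write $\Delta_hg(x)=g(x+h)-g(x)$. We use Whitney's theorem [15]: a bounded function $g$ on a compact interval lies within $M_m\sup|\Delta_h^mg|$ of a polynomial of degree less than $m$, where $M_m$ depends only on $m$.

The same bound, with a larger constant, then holds for the error of Lagrange interpolation at $m$ fixed nodes. Interpolating in one variable at a time gives the form we need:

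**(W)** A bounded function $g$ on a cube lies within $O(\sup|\Delta_h^mg|)$ of a polynomial of degree less than $m$ in each variable.

## B Null Sequences and Probes

For a finite interval $I\subset\mathbb Z$, let $V_I$ be the span of the sequences $(\lambda_m^t)_{t\in\mathbb Z}$ with $m\in I$.

**Lemma 1 (Null sequences).** *Every $y\in V_I$ satisfies $w*y=0$. Conversely, suppose that $w*y=0$ and $|y_t|=O\big(e^{c|t|}\sum_{m\in I}|\lambda_m|^t\big)$ for some $0\le c<1/\sigma^2$. Then $y\in V_I$.*

*Proof.* Let $(Ty)_t=y_{t+1}$. Then $w*y=\theta(T)y$, which gives the first claim.

Let $P(z)=\prod_{m\in I}(z-\lambda_m)$. The quotient $P/\theta$ is holomorphic on an annulus containing all the circles of radius $\rho=e^{\pm c}|\lambda_m|$, $m\in I$. Its Laurent series converges absolutely on those circles, and $|y_t|$ is bounded by a multiple of the sum of the corresponding $\rho^t$. Fubini's theorem therefore gives

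$$
P(T)y=(P/\theta)(T)\,\theta(T)y=0.
$$

The solution space of this recurrence is $V_I$. ∎

**Lemma 2 (Nonnegative completion).** *Let $w*y=0$ and $|y_t|\le e^{L(1+|t|)}$, and put $p=2r+2$. For all large $N$ there is a sequence $y^N$, supported in $[-N-p,N+p]$, such that*

$$
y^N=y\text{ on }(-N,N),\qquad |y^N|\le e^{O(N)},\qquad w*y^N\ge0,\qquad w*y^N=0\text{ on }[-r,r].
$$

*The threshold for $N$ and the implied constant depend only on $L$, $r$, and $\sigma$.*

*Proof.* Let $v$ be supported on $[N,N+p]$, and put $\xi_t=\gamma^{2(N-t)}$. Expanding the square in the kernel gives

$$
\big(w*(v-y\mathbf 1_{[N,\infty)})\big)_t=\gamma^{(N-t)^2}\big(U(\xi_t)-\phi(\xi_t)\big), \tag{5}
$$

where

$$
U(\xi)=\sum_{u=0}^p\gamma^{u^2}v_{N+u}\xi^u,\qquad \phi(\xi)=\sum_{u\ge0}\gamma^{u^2}y_{N+u}\xi^u.
$$

By choosing $v$, we can make $U$ any polynomial of degree at most $p$.

The function $\phi$ and its first $p$ derivatives are bounded by $e^{O(N)}$ on $[0,1]$. If $\xi_t\ge1$, the identity $(w*y)_t=0$ gives

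$$
\phi(\xi_t)=-\sum_{u<0}\gamma^{u^2}y_{N+u}\xi_t^u,
$$

which is also bounded by $e^{O(N)}$.

Take $N$ large enough that the $p$ nodes $\xi_{-r},\dots,\xi_{r+1}$ lie in $(0,1/2]$. Let $J$ be the polynomial of degree less than $p$ interpolating $\phi$ at these nodes, and let $\Pi$ be the monic polynomial having them as its roots. The nodes are consecutive terms of a monotone sequence and are even in number. Hence $\Pi(\xi_t)\ge0$ for every integer $t$.

We claim that there is $\beta=e^{O(N)}$ with

$$
|\phi(\xi_t)-J(\xi_t)|\le\beta\,\Pi(\xi_t)\qquad\text{for all }t\in\mathbb Z.
$$

For $\xi_t\le1$, this is the interpolation remainder formula. For $\xi_t\ge1$, Newton's form shows that the coefficients of $J$ are bounded by $e^{O(N)}$. The left side is then at most $e^{O(N)}\xi_t^p$, while $\Pi(\xi_t)\ge(\xi_t/2)^p$. This proves the claim.

Choose $U=J+\beta\Pi$. Then (5) is nonnegative and vanishes on $[-r,r]$, and $|v|\le e^{O(N)}$. Reflection gives a corresponding $v'$ supported on $[-N-p,-N]$. The sequence

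$$
y^N=y+(v-y\mathbf 1_{[N,\infty)})+(v'-y\mathbf 1_{(-\infty,-N]})
$$

has all the stated properties. ∎

## C Nonlinear Rigidity

The next lemma is stated for sequences of transitions, so that it yields both the exact and the approximate results.

**Lemma 3 (Limits of sign-preserving rules).** *Let $0\le c<1/\sigma^2$, and let $g^k$ be transitions of range $r$ on $\mathbb Z^d$ with the following properties.*

- *(H1) For a constant $L$ and all $k$, $j$, and $x\ne0$, we have $|g^k_j(x)|\le Le^{c|j|}\,|x|\,\big(1+\big|\log|x|\big|\big)$.*
- *(H2) For every site $i$ and every sequence $Z^k$ of probes at $i$ with uniformly bounded supports and values, each channel satisfies*
$$
\liminf_k\,(Wg^k(Z^k))_i\ge0,\qquad \limsup_k\,(Wg^k(-Z^k))_i\le0.
$$

*Then there are matrices $P_b\in\mathbb R^{C\times C}$ and a subsequence along which $g^k_j(x)\to\sum_bP_bx_b$ for every $j$, uniformly on bounded sets of $x$.*

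*Proof.* Write sites as $j=(j_1,j')$, and call $\mathbb Z\times\{j'\}$ a *line*. Given an interval $I$ and finitely many lines, let $\mathcal V$ be the space of arrays that vanish off those lines and whose every channel on every line lies in $V_I$. This space is finite-dimensional. Local rules act on such arrays as they do on states.

*Step 1: null arrays are preserved.* We claim that if $Z^k$ is bounded in $\mathcal V$ and $g^k(Z^k)\to Y$ pointwise along a subsequence, then every channel of $Y$ on every line lies in $V_I$.

Fix a site $i$. Apply Lemma 2, centered at $i_1$, to each channel of $Z^k$ on each of the chosen lines. The result $Z^{k,N}$ is a probe at $i$, because $W$ factors over the coordinates with nonnegative factors.

The arrays $g^k(Z^{k,N})$ and $g^k(Z^k)$ vanish off a fixed finite set of lines. They agree where $|j_1-i_1|<N-r$. Elsewhere, (H1) bounds both by $e^{O(|j_1-i_1|)}$, uniformly in $k$ and $N$. By Gaussian decay,

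$$
\sup_k\big|(Wg^k(Z^{k,N}))_i-(Wg^k(Z^k))_i\big|\longrightarrow0\qquad(N\to\infty).
$$

Let $k\to\infty$, using (H2) and dominated convergence, and then let $N\to\infty$. This gives $(WY)_i\ge0$. Completing $-Z^k$ and negating the result gives $(WY)_i\le0$. Hence $WY=0$.

The Gaussian in the remaining coordinates is injective on finitely supported arrays, so $w$ annihilates $Y$ on each line. The function $u(1+|\log u|)$ is increasing. Thus (H1) gives the growth condition of Lemma 1, with a slightly larger $c$ to absorb the logarithm. The claim follows.

*Step 2: each limiting rule is linear.* Fix $j$. Take $|I|=2s$ and the lines that meet $j+B$. Write

$$
\prod_{m\in I}(z-\lambda_m^s)=\sum_{\nu=0}^{2s}\kappa_\nu z^\nu,\qquad \kappa_0\ne0.
$$

Every $y\in V_I$ satisfies $\sum_\nu\kappa_\nu y_{t+\nu s}=0$. Consequently,

$$
\Psi_k(Z):=\sum_{\nu=0}^{2s}\kappa_\nu\,g^k(Z)_{j+\nu se_1}\longrightarrow0
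$$

uniformly on bounded subsets of $\mathcal V$. Indeed, along a violating sequence $Z^k$, (H1) would let us extract a pointwise limit of $g^k(Z^k)$, contradicting Step 1.

Call $j+\nu se_1+B$ window $\nu$. These windows are disjoint. We have $\lambda_m^t=(-1)^t|\lambda_m|^t$, and a nonzero combination of $2s$ distinct real exponentials has fewer than $2s$ real zeros. Hence restriction of $\mathcal V$ to any two of the windows is a linear bijection.

Given patterns $x$ and $h$, let $X\in\mathcal V$ equal $x$ on window $0$ and vanish on window $1$. For $\nu=1,\dots,2s$, let $H_\nu\in\mathcal V$ equal $h$ on window $0$ and vanish on window $\nu$. The difference $\Delta_{H_\nu}$ annihilates term $\nu$ of $\Psi_k$. Therefore

$$
\kappa_0\,\Delta_h^{2s}g^k_j(x)=\Delta_{H_1}\cdots\Delta_{H_{2s}}\Psi_k(X)\longrightarrow0,
$$

uniformly for bounded $x$ and $h$.

By (W), on every cube the distance from $g_j^k$ to a fixed finite-dimensional space of polynomials tends to zero. By (H1), the $g^k_j$ are uniformly bounded there. A diagonal argument over cubes and sites gives a subsequence along which each $g^k_j$ converges to a polynomial map, uniformly on bounded sets. A polynomial obeying the bound in (H1) has degree at most one and vanishes at zero. The limit at $j$ is therefore $\sum_bP_b(j)x_b$ for some matrices $P_b(j)$.

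*Step 3: the rules coincide.* Fix $j'$, $b'$, and $v\in\mathbb R^C$. Apply Step 1 with $I=\{m\}$ to the array that equals $\lambda_m^tv$ at $(t,j'+b')$ and vanishes on all other lines. It shows that

$$
\sum_{b_1=-r}^r\lambda_m^{b_1}P_{(b_1,b')}(j_1,j')\,v
$$

does not depend on $j_1$. Use $s$ values of $m$ and invert the Vandermonde matrix. Each $P_b(j)$ is then independent of $j_1$. The same argument applies to the other coordinates. ∎

### Proof of Theorem 2

*Step 1: an a priori bound.* Let $Z$ have pattern $x$ on one window and vanish elsewhere. A transport matrix does not increase the entrywise $\ell^1$ norm. Thus (1) and (3) give $|f_j(x)|\le L|x|$, with $L=L(d,C,r,\sigma)$. Taking $a=0$ shows that $\delta_j\le L$.

*Step 2: normalization.* It suffices to treat $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon$ decrease. Suppose that no constant works. Then there is a sequence of examples, indexed by $k$, for which the finite numbers

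$$
M_k=\sup_j\frac{\delta_j}{\varepsilon+e^{-c\ell_j}}
$$

tend to infinity. In example $k$, choose $j$ and $\rho$ with

$$
\delta:=\delta_j(\rho)\ge\tfrac12M_k(\varepsilon+e^{-c\ell_j}).
$$

Translation, and replacement of $f$ by $f(\rho\,\cdot)/\rho$, preserve (1). We may therefore assume $j=0$ and $\rho=1$. Since $\delta\le L$ and $\ell_i\ge\ell_0-|i|$, we obtain

$$
\varepsilon/\delta\to0,\qquad \ell_0\to\infty,\qquad \delta_i\le2\delta e^{c|i|}. \tag{6}
$$

Let $a(i,\rho)$ attain the minimum defining $\delta_i(\rho)$, and put $a=a(0,1)$. Define

$$
g^k_i(x)=\frac{f_i(x)-a\cdot x}{\delta}\quad\text{if }\ell_i>r+1,\qquad g^k_i=0\quad\text{otherwise}.
$$

*Step 3: verification of (H1).* Comparing two approximations of the same rule gives

$$
\|a(i,\rho)-a(i,\rho')\|_1\le3\delta_i\qquad(\rho\le\rho'\le2\rho),
$$

$$
\|a(i,1)-a(i',1)\|_1\le\delta_i+\delta_{i'}\qquad(|i-i'|=1).
$$

Chain the first inequality from scale $1$ to scale $|x|$. Chain the second along a path from $0$ to $i$ that stays in the box $\{\ell>r+1\}$ and on which the norm increases by one at each step. By (6), the second chain is bounded by a geometric sum of order $\delta e^{c|i|}$. Together these give (H1).

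*Step 4: verification of (H2).* Let $Z$ be a probe at $i$, with support and values in fixed bounded sets. For large $k$, all sites involved lie deep inside $\Lambda$. By (4) and (1),

$$
\delta\,(Wg^k(\pm Z))_i=(Wf(\pm Z))_i=\pm D_{ii}\big(G(\pm Z)W_\sigma Z\big)_i+O(\varepsilon).
$$

Both $G(\pm Z)$ and $W_\sigma Z$ are nonnegative, and $\varepsilon/\delta\to0$. This gives (H2).

*Step 5: contradiction.* Lemma 3 provides a subsequential limit $\sum_bP_bx_b$. Let $Z$ carry a unit vector $v$ at the origin and vanish elsewhere. Every row of $G(Z)W_\sigma Z$ is a multiple of $v$. By (1) and (3), the component of $f(Z)$ orthogonal to $v$ is $O(\varepsilon)$. The corresponding component of $g^k(Z)$ is $O(\varepsilon/\delta)$ and tends to zero.

Every unit vector is thus an eigenvector of every $P_b$, so $P_b=\tilde a_bI$ for scalars $\tilde a_b$. The stencil $a+\delta\tilde a$ approximates all rules $f_i$ with $|i|\le1$ to within $o(\delta)$ on the unit ball. This contradicts $\delta_0(1)=\delta$. ∎

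### Proof of Theorem 1

Let $f$ be realizable. Theorem 2 gives $\delta_j=0$ for all $j$. A stencil is determined by its action on any ball, so the stencils agree across scales and across neighboring sites. Hence $f$ is the convolution with a single stencil $a$.

Work in one channel, and write $F_-$ for the negative part of $F$. Every transport matrix satisfies $\|GF\|_1\le\|F\|_1$ and $\|(GF)_-\|_1\le\|F_-\|_1$. Therefore every field $F=W_\sigma Z$ satisfies

$$
\|a*F\|_1\le\|F\|_1,\qquad \|(a*F)_-\|_1\le\|F_-\|_1.
$$

Since $1/\theta$ is holomorphic near the unit circle, $W_\sigma^{-1}$ has a summable kernel. Truncations of that kernel are states whose fields converge in $\ell^1$ to a unit point mass. In the limit, $\|a\|_1\le1$ and $a\ge0$.

Conversely, convolution with such a stencil is a transport matrix that commutes with $W_\sigma$. ∎

## D Loss Floor for Linear Dynamics

### Proof of Theorem 3

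*Lower bound.* Fix $G\ge0$ and put $E=GW_\sigma-W_\sigma A$. Let $e(j)$ be the sum of $\|a(j+e_\mu)-a(j)\|_2^2$ over the coordinate directions $\mu$ with $j+e_\mu\in\Lambda$. Then $\mathcal E(A)=\sum_je(j)$. Let $\pi$ be the probability distribution on $\mathbb Z^d$ proportional to $(1+|u|)^{-d-1}$.

We claim that there is an integer $R=R(d,r,\sigma)$ such that, whenever $\ell_j>R+r+1$,

$$
e(j)\le R\sum_{|i-j|,\,|l-j|\le R}E_{il}^2+\frac12\sum_{|u|\le R}\pi(u)\,e(j+u). \tag{7}
$$

Otherwise, take a counterexample for each $R=k$, translated so that $j=0$. Put $\delta=\sqrt{e(0)}>0$. Failure of (7) gives

$$
|E_{il}|\le\delta/\sqrt k\quad(|i|,|l|\le k),\qquad e(u)\le2\delta^2/\pi(u)\quad(|u|\le k).
$$

Define $g_i^k(x)=(a(i)-a(0))\cdot x/\delta$ for $|i|\le k$, and $g^k_i=0$ otherwise. The coefficients grow at most polynomially in $i$, uniformly in $k$. Hence (H1) holds with $c=1/(2\sigma^2)$.

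For a probe $Z$ at $i$ with bounded support and values, and for large $k$, equation (4) gives

$$
\delta\,(Wg^k(Z))_i=(WAZ)_i=D_{ii}\big((GW_\sigma Z)_i-(EZ)_i\big)\ge-O(\delta/\sqrt k).
$$

Together with linearity, this is (H2). By Lemma 3, the stencils of $g^k$ at $0$ and at its neighbors have a common subsequential limit. Their squared forward differences at $0$ sum to one, which is a contradiction. This proves (7).

Sum (7) over the sites with $\ell_j>R+r+1$. The remaining $O(n^{d-1})$ sites each have $e(j)=O(1)$. We obtain

$$
\mathcal E(A)\le R(2R+1)^d\|E\|_F^2+\tfrac12\mathcal E(A)+O(n^{d-1}),
$$

which gives the lower bound.

*Upper bound.* Extend $A$ by zero. This adds $O(n^{d-1})$ to its energy. Direct multiplication gives

$$
(AW-WA)_{ij}=\sum_b\gamma^{\|j-b-i\|_2^2}\big(a_b(i)-a_b(j-b)\big).
$$

Telescoping along a lattice path gives, for every $u\in\mathbb Z^d$,

$$
\sum_i\|a(i)-a(i+u)\|_2^2\le\|u\|_1^2\big(\mathcal E(A)+O(n^{d-1})\big).
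$$

Summing against the Gaussian weights shows that $\|AW-WA\|_F^2=O(\mathcal E(A)+n^{d-1})$.

Finally, row $i$ of $W_\sigma-\theta(1)^{-d}W$ has norm $O(\gamma^{\ell_i^2})$. That matrix therefore has squared Frobenius norm $O(n^{d-1})$. Since $\|A\|_2\le s^d$, the commutator bound also holds with $W_\sigma$ in place of $W$. ∎

## E Periodic Grids

Here $W$ is the tensor power of the circulant matrix with kernel $\bar w_t=\sum_{k\in\mathbb Z}\gamma^{(t+kn)^2}$. Its eigenvalues are products of values of $\theta$ on the unit circle, so it is invertible. Row normalization multiplies it by a scalar.

**Lemma 4 (Independent shifts).** *There is $n_0(r,\sigma)\ge2s$, with $n_0(1,1)\le14$, such that the following holds for $n\ge n_0$. For each $n$th root of unity $\omega\ne1$, the $2s$ sequences $\bar w_{t-b}$ and $\omega^t\bar w_{t-b}$, $|b|\le r$, are linearly independent.*

*Proof.* Form the square matrix with rows $t=-2r,\dots,2r+1$, first using $w$ in place of $\bar w$. Its entries are $\gamma^{t^2}\gamma^{b^2}\zeta^t$, with nodes $\zeta=\gamma^{-2b}$ and $\zeta=\omega\gamma^{-2b}$.

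The moduli of the nodes have product one, and $|1-\omega|\ge4/n$. Two nodes are at least as far apart as their moduli. Vandermonde's formula therefore bounds the modulus of the determinant below by

$$
\gamma^{\sum_tt^2+2\sum_bb^2}\,(4/n)^s\prod_{b<b'}\big|\gamma^{-2b}-\gamma^{-2b'}\big|^4. \tag{8}
$$

Periodization changes each entry by at most $\eta=2\sum_{u\ge n-3r-1}\gamma^{u^2}$. The original entries have modulus at most one, so the determinant changes by at most $(2s)!\,((1+\eta)^{2s}-1)$. For large $n$, this is smaller than (8).

For $r=\sigma=1$, the last product in (8) is $[(1-e^{-1})(e-1)(e-e^{-1})]^4>1$. Thus (8) exceeds $e^{-23/2}(4/n)^3$. For $n\ge14$ we have $\eta\le3e^{-(n-4)^2/2}$, and the perturbation is at most $15120\,e^{-(n-4)^2/2}$. At $n=14$, the first quantity is above $10^{-7}$ and the second is below $10^{-17}$. Their ratio increases with $n$. ∎

**Lemma 5 (Periodic linear rigidity).** *Let $n\ge n_0$. If $A$ has range $r$ and $GW=WA$ for some $G\ge0$, then $A$ is a convolution and $G=A$.*

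*Proof.* Every shift $S$ commutes with $W$. Hence

$$
\operatorname{tr}(SG)=\operatorname{tr}(SWAW^{-1})=\operatorname{tr}(SA).
$$

So $\sum_jG_{j,j+b}=0$ for $b\notin B$, and nonnegativity forces $G$ to have range $r$.

Put $g_b(j)=G_{j,j+b}$ and $a_b(j)=A_{j,j+b}$. Entry $(j,j+u)$ of $GW=WA$ reads

$$
\sum_bg_b(j)\,W_{0,u-b}=\sum_ba_b(j+u-b)\,W_{0,u-b}.
$$

Take the Fourier coefficient in $j$ at a nontrivial character $\chi$. This gives

$$
\sum_b\hat g_b\,W_{0,u-b}=\chi(u)\sum_b\hat a_b\,\chi(-b)\,W_{0,u-b}\qquad\text{for all }u.
$$

Choose a coordinate in which $\chi$ is nontrivial, and fix the other coordinates of $u$. The two sides then lie in the spans of the two families in Lemma 4, so both vanish. This holds for all $u$, and invertibility of $W$ gives $\hat a_b=0$. Each $a_b$ is therefore constant. Then $A$ commutes with $W$, and $G=A$. ∎

### Proof of Theorem 4

Put $A(Z)=W^{-1}G(Z)W$, so that $f(Z)=A(Z)Z$. Call $Z$ *regular* if its rows are linearly independent. Regular states are dense, because $C>n^d$.

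Let $Z$ be regular and let $l\notin j+B$. Add to row $l$ a small vector outside the row span of $Z$. Such a vector exists because $C>n^d$. The value $f(Z)_j$ does not change, so it lies in both the old and the new row spans. Their intersection is spanned by the rows other than $l$. Hence $A(Z)_{jl}=0$.

By Lemma 5, $A(Z)$ is the convolution with a stencil $a(Z)\ge0$. Since the rows of $Z$ are independent, the equation

$$
f(Z)_j=\sum_ba_b(Z)Z_{j+b}
$$

determines $a(Z)$ from the values of $Z$ on any one window.

Fix two disjoint windows, and let $Z$ and $Z'$ be regular. Choose a generic regular state $Z''$ in the product set. It remains regular when its first window is overwritten with the values of $Z$, or with those of $Z'$. The first hybrid shares one window with $Z$ and the other with $Z''$, so $a(Z)=a(Z'')$. Likewise $a(Z')=a(Z'')$. The stencil is thus constant on regular states, and continuity of $f$ completes the proof. ∎

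### Proof of Corollary 1

With $\alpha=1$, the learned coefficient transition of [1] is $\hat f(y)=W_\sigma^{-1}G(y)W_\sigma y$. It is $C^1$ on an open connected product domain. By Theorem 1 of [1], $D_i\hat f_j\equiv0$ whenever $|i-j|>1$. Hence $\hat f_j$ depends only on the window of $j$.

Theorem 4 shows that $\hat f$ is a convolution. Its graph, which equals the true graph, is $\{(j+b,j):a_b\ne0\}$. The displayed formula follows from the factual identity $\hat f\circ\psi=\psi\circ f^*$. ∎

## F Sharpness

### Proof of Proposition 1

(1) On $\mathbb Z^d$, let $f$ multiply the value at the origin by $1-\varepsilon$ and leave all other sites unchanged. Taking $G=I$ shows that $f$ is $\varepsilon$-realizable. Comparing the origin with a neighbor gives $\delta_0\ge\varepsilon/2$.

(2) On $\Lambda=\{0,\dots,n\}$, define nonnegative bidiagonal matrices by

$$
A_{j-1,j}=1-\gamma^{2j},\qquad A_{jj}=\gamma\big(1-\gamma^{2(n-j)}\big),
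$$

$$
H_{i,i+1}=1-\gamma^{2(n-i)},\qquad H_{ii}=\gamma\big(1-\gamma^{2i}\big).
$$

The off-diagonal formulas vanish at $j=0$ and at $i=n$, so no boundary correction is needed. For all $i,j\in\Lambda$,

$$
(HW)_{ij}=\gamma W_{ij}\big(1-\gamma^{2i}+\gamma^{2(i-j)}-\gamma^{2(n-j)}\big)=(WA)_{ij}.
$$

Thus $A/(2\theta(1))$ is realized exactly by the transport matrix $D^{-1}HD/(2\theta(1))$. In the left half of the grid, $\ell_j=j+1$ and

$$
A_{j+1,j+2}-A_{j,j+1}=(1-\gamma^2)\,e^{-\ell_j/\sigma^2}.
$$

Hence $\delta_j$ is at least a fixed multiple of $e^{-\ell_j/\sigma^2}$. Letting $n$ and $j$ grow rules out $c>1/\sigma^2$.

(3) On $\mathbb Z^d$, put $f_0(x)=\theta(1)^{-d}\sum_{b\in B}\gamma^{\|b\|_2^2}x_b$ and $f_j=0$ for $j\ne0$. Let $H$ be the projection onto the origin, and take $G=W_\sigma H$. The only error comes from the Gaussian tail outside $B$, so (1) holds with $\varepsilon=O(\gamma^{r^2})$. Comparing the origin with a neighbor gives $\delta_0\ge\theta(1)^{-d}/2$. Inequality (2) then forces $M$ to be at least a multiple of $\gamma^{-r^2}$. ∎
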